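\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\spr}{spr}

\begin{document}
\title{On a Class of Markov-Modulated Multiplicative Lindley Recursions with Arbitrary Capacity, Solved in the Moments of the Multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats the recursion $W_{n+1}=\min\{K,[V_nW_n+Y_n]^+\}$, $0<K\le\infty$, whose coefficients are driven by a finite irreducible Markov chain. The multiplier $V$ has an arbitrary law on $(-\infty,1]$, and the positive part of the increment $Y$ has a rational transform. For every finite $K$ we express the stationary transform vector through a quotient of two matrix series, and we prove that the denominator is always invertible. No roots have to be located and no values of the argument are excluded. Under a stability condition, which holds whenever $P(V<1)>0$, the case $K=\infty$ follows by an exponentially fast limit. If the negative part of $Y$ is rational too and $V$ is bounded, both series are entire power series, generated by a first-order matrix recursion in the moments of the positive and negative parts of $V$. When both parts of $Y$ are rational, $K=\infty$ and $P(V<1)>0$, we also obtain a product formula for all stationary moments. For the M/M/1 queue with load below one and a multiplier in $[0,1]$, the delay probability is a continued fraction in the moments of $V$. The results extend a theorem of Dimitriou, which concerns $K=\infty$, rational service and interarrival transforms, and $V\in\{1,a\}\cup(-\infty,0)$.
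\end{abstract}

\section{Introduction}
We consider the stationary behaviour of the recursion
\begin{equation}
W_{n+1}=\min\{K,[V_nW_n+Y_n]^+\},\qquad 0<K\le\infty, \label{rec}
\end{equation}
where $[x]^+=\max\{x,0\}$ and the pairs $(V_n,Y_n)$ are driven by a finite background Markov chain $\{Z_n\}$. Typically $Y_n=S_n-A_{n+1}$ is a service time minus an interarrival time. Then $W_n$ is the content of a system of capacity $K$ that is rescaled by a random factor at each step.

Our starting point is the main theorem of Dimitriou \cite[Section 3]{dim}, on the model called Model I there. In that model $K=\infty$, both $S_n$ and $A_n$ have rational Laplace--Stieltjes transforms (LSTs), and $V_n$ equals $1$, equals a constant $a\in(0,1)$, or is negative, with positive probabilities $p_1,p_2,p_3$. The stationary transform vector is written as a series over the points $s,as,a^2s,\ldots$, valid outside an exceptional set. The series contains unknown coefficients. They are to be found from a linear system, part of which is set up at the zeros of a determinant. The procedure is stated for simple zeros, and unique solvability of the system is not established.

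Here we use the capacity as the variable of the solution. The multiplier then acts diagonally on Taylor coefficients, so a general law of $V$ is no harder to handle than a single atom. The simplest instance is the following. Let $K=\infty$, let $S_n$ and $A_n$ be exponential with load $\rho<1$, and let $V$ have any law on $[0,1]$. Then
\begin{equation}
P(W>0)=\cfrac{\rho}{1+\cfrac{\rho(1-EV)}{1-\rho+\cfrac{\rho(1-EV^2)}{1-\rho+\cfrac{\rho(1-EV^3)}{1-\rho+\cdots}}}}. \label{cf}
\end{equation}

\subsection{Related work}
Whitt \cite{whitt} studied the stability of the scalar recursion with $K=\infty$. Boxma, Mandjes and Reed \cite{bmr} analysed the case $V\equiv a$. Boxma, L\"opker, Mandjes and Palmowski \cite{blmp} treated negative multipliers, mixtures of these with one positive atom, and uniform multipliers. They point out in their Remark 2 that they could not verify the unique solvability of their linear system. The closest scalar result is that of Huang \cite{huang}, who allowed any multiplier in $(-\infty,1]$ when $K=\infty$ and $Y$ has a rational transform. There the functional equation is iterated, which produces multiple integrals with respect to the law of $V$. Dependent versions are given in \cite{df}. For Markov-dependent models with contracting multipliers, see \cite{dim24,da}.

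Continuous-time analogues appear in \cite{bkp,pv}. The latter paper solves the cases of constant, uniform and alternating resets, and gives moment recursions for general proportional resets in terms of an unknown boundary constant. D'Auria and Palmowski \cite{dp} study exit problems for Markov-modulated processes with additive increase and multiplicative decrease. We know of no published solution of \eqref{rec} with a finite capacity and a general multiplier.

Several ingredients of our method are classical. Differentiating the transition operator is the analytic form of Siegmund's duality \cite{sieg}; here it produces a signed kernel. The splitting of a semi-separable kernel into a Volterra part and a finite-rank part is standard in operator theory \cite{gm}. Our denominator plays the role of the scale matrix of a Markov additive process \cite{ip}. Power series with matrix products as coefficients are a basic tool for pantograph equations \cite{iserles}, and related series occur for growth-collapse processes \cite{ls}. The results of Section~\ref{sec:mom} are analogues of the Riccati equation for fluid queues \cite{rogers} and of the moment formula for exponential functionals \cite{cpy}.

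\subsection{Contribution}
Throughout, $V\le1$ and the positive part of $Y$ has a rational transform. We obtain three results.

First, Theorem~\ref{main} gives the stationary transform for every finite capacity and, under a stability condition, for $K=\infty$. It covers Model I of \cite{dim} and allows an arbitrary state-dependent multiplier and arbitrary interarrival times. The only matrix to be inverted is proved to be nonsingular. In Model I its order is $\sum_i m_i$, compared with $\sum_j l_j+N\sum_i m_i$ unknowns in \cite{dim}. Here $N$ is the number of background states, and $m_i,l_j$ are the degrees of the service and interarrival transforms. There is no root condition and no exceptional set.

Second, suppose that both transforms are rational, as in \cite{dim}, and that $V$ is bounded. Then the solution consists of two power series generated by a first-order recursion in the moments of $V^+$ and $V^-$. For $K=\infty$, the first $n$ moments and $O(n)$ matrix operations give the transform with an error that is exponentially small in $n$ (Corollary~\ref{cor}). A uniform multiplier, which \cite[Section 6]{dim} lists as a challenging problem, is a special case when the service times have rational transforms.

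Third, for rational transforms, $K=\infty$ and $P(V<1)>0$, Theorem~\ref{mom} writes every stationary moment as a product of matrices. It leads to \eqref{cf}.

We do not treat multipliers above one or non-rational service times. In particular, Model II of \cite{dim} with general service times is not covered.

\subsection{Structure of the paper}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the main theorem and Section~\ref{sec:mom} deals with moments. Section~\ref{sec:ex} works out the exponential case, and Section~\ref{sec:conc} lists open questions. Two proofs are deferred to the appendices.

\section{Model description and preliminaries}\label{sec:model}
The background chain has state space $E=\{1,\ldots,N\}$. We assume that
\[
P(V_n\in dv,\,Y_n\in dy,\,Z_{n+1}=j\mid Z_n=i,\text{ past})=\sum_{\iota=1}^{N'}\nu_{i,\iota}(dv)\,G_{\iota,j}(dy).
\]
Here $\nu$ and $G$ are $N\times N'$ and $N'\times N$ matrices of nonnegative measures. The auxiliary index $\iota$ allows the law of $Y_n$ to depend on $V_n$. The matrices $\bar\nu=\nu(\mathbb R)$ and $\bar G=G(\mathbb R)$ are stochastic, and $\bar\nu$ has no zero column. The transition matrix $P=\bar\nu\bar G$ is irreducible, with stationary row vector $\tilde\pi^T$. We write $(V,Y)$ for $(V_0,Y_0)$ when $Z_0$ is stationary.

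Put $G_0=G(\{0\})$ and $\hat G(\theta)=\int e^{\theta y}G(dy)$, and let $\spr$ denote the spectral radius. A matrix is \emph{stable} if its eigenvalues have negative real parts. The following two assumptions hold throughout.
\begin{itemize}
\item[(A1)] $V\le1$ almost surely.
\item[(A2)] $P(Y>0)>0$, and $G(dy)=\alpha e^{Ty}\tau\,dy$ for $y>0$, where $\alpha,T,\tau$ are real matrices and $T$ is stable of order $m$.
\end{itemize}
The next two are imposed only where stated.
\begin{itemize}
\item[(S)] For some $\theta>0$, $\hat G(\theta)$ is finite and $\spr\big(\nu(\{1\})\hat G(\theta)\big)<1$.
\item[(R)] $G(-dy)=\beta e^{Uy}u\,dy$ for $y>0$, where $\beta,U,u$ are real matrices and $U$ is stable of order $l$.
\end{itemize}
Under (S), let $\theta^*$ be the supremum of the admissible $\theta$. We often use the Perron--Frobenius fact that
\begin{equation}
0\le P'\le P,\quad P'\ne P\quad\Longrightarrow\quad \spr(P')<1. \label{pf}
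\end{equation}
Together with continuity at $\theta=0$, it shows that (S) holds whenever $P(V<1)>0$.

\begin{remark}[Model I]\rm
In Model I of \cite{dim} we have $\nu(dv)=P(V\in dv)I$ and $G_{i,j}(dy)=p_{i,j}P(S^{(i)}-A^{(j)}\in dy)$, with $S^{(i)}$ and $A^{(j)}$ independent. A rational LST of degree $m_i$ means that $S^{(i)}$ has a density $\alpha_ie^{T_iy}t_i$ on $(0,\infty)$, with $T_i$ stable of order $m_i$, and possibly an atom at zero. For $y>0$ the density of $G_{i,j}$ is then
\[
\alpha_ie^{T_iy}\;p_{i,j}E\big(e^{T_iA^{(j)}}\big)t_i .
\]
Thus (A2) holds with $T=\mathrm{diag}(T_1,\ldots,T_N)$ and $m=\sum_im_i$, whatever the interarrival laws, unless all service times vanish. In the same way (R) holds when the interarrival LSTs are rational. Condition (S) holds because $p_1<1$.
\end{remark}

A function on $[0,K]\times E$ is viewed as a column vector depending on $x$. Operators and measures act on matrices with $N$ rows column by column, and absolute values are taken entrywise. Let $\mathcal P_K$ be the transition operator of $(W_n,Z_n)$. The letter $C$ denotes constants that do not depend on $K$.

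\begin{lemma}\label{stab}
(i) For $K<\infty$ there is a unique stationary law $\mu_K$. Every bounded measurable $h$ satisfies
\begin{equation}
\sup_{x,x',i,j}|h_i(x)-h_j(x')|\le Ce^{CK}\sup|h-\mathcal P_Kh|. \label{osc}
\end{equation}
(ii) Under (S) there is also a unique stationary law $\mu_\infty$ for $K=\infty$. For $0<\theta<\theta^*$ it satisfies $E(e^{\theta W})<\infty$ and
\[
\|\mu_K-\mu_\infty\|_{TV}\le C_\theta e^{-\theta K}.
\]
No such bound holds for $\theta>\theta^*$.
\end{lemma}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

Our object is the row vector
\[
\tilde\Phi_K^T(s)=\mu_K(e^{-s\,\cdot}I)=\big(E(e^{-sW}1_{\{Z=j\}})\big)_{j\in E}.
\]
For Model I, $\tilde\Phi_\infty$ is the vector $\tilde\Phi_W$ of \cite{dim}. Define the moment matrices
\[
M_r^+=\int_{(0,1]}v^r\nu(dv),\qquad M_r^-=\int_{(-\infty,0)}v^r\nu(dv),
\]
the latter when they exist. Define a signed matrix measure on $[0,\infty)$ and a Volterra operator by
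\[
J(dy)=G(-dy)-\alpha e^{-Ty}\tau\,dy,\qquad \mathcal Jk(x)=\int_{(0,1]}v\,\nu(dv)\,(J*k)(vx),
\]
where $(J*k)(z)=\int_{[0,z]}J(dy)k(z-y)$.

\begin{lemma}\label{volt}
For every $x_0<\infty$, the series $\mathcal R=\sum_{n\ge0}\mathcal J^n=(I-\mathcal J)^{-1}$ converges in operator norm on $L^1[0,x_0]$.
\end{lemma}
\begin{proof}
For $\theta>0$ let $n_\theta(k)=\int_0^{x_0}e^{-\theta x}|k(x)|dx$, a vector. Substitute $z=vx$ and use $e^{-\theta z/v}\le e^{-\theta z}$. This gives
\[
n_\theta(\mathcal Jk)\le M_0^+\Big(\int_{[0,x_0]}e^{-\theta y}|J|(dy)\Big)n_\theta(k).
\]
As $\theta\to\infty$, the matrix on the right tends to $M_0^+G_0$. Since $P(Y>0)>0$, \eqref{pf} gives $\spr(M_0^+G_0)<1$. It remains to fix a large $\theta$ and iterate the inequality.
\end{proof}

The restriction of $\mathcal R\phi$ to $[0,x]$ depends only on the restriction of $\phi$ to $[0,x]$. Hence $\mathcal R$ acts on locally integrable functions.

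\section{The Markov-dependent case with a general multiplier}\label{sec:main}
Set
\[
\gamma=\tilde\pi^T\bar\nu\alpha(-T)^{-1},\qquad \chi(x)=\int v\,\nu(dv)\,\alpha e^{-Tvx}=\chi^+(x)+\chi^-(x),
\]
where $\chi^+$ and $\chi^-$ are the contributions of $v>0$ and $v<0$. The function $\chi^+$ is continuous. The function $\chi^-$ is integrable on $(0,\infty)$, because $\int_0^\infty|v|\,\|e^{T|v|x}\|dx$ is finite and does not depend on $v$. Let
\begin{gather}
\mathcal S\phi(x)=\int_0^xe^{-T(x-y)}\tau\,\mathcal R\phi(y)\,dy,\nonumber\\
\Delta(x)=e^{-Tx}-\mathcal S\chi(x),\qquad \Sigma(x,s)=s\,\mathcal S(e^{-s\,\cdot}I)(x). \label{DS}
\end{gather}
The matrices $\Delta$ and $\Sigma$ have sizes $m\times m$ and $m\times N$. They contain no unknown quantities and do not depend on $K$.

Under (R) we also put, for $r\ge1$,
\[
Q_r=(I-M_r^+G_0)^{-1},\quad B_r=\begin{pmatrix}-\tau\\ u\end{pmatrix}Q_r,\quad
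H_r=\begin{pmatrix}-T&0\\0&U\end{pmatrix}+B_rM_r^+\begin{pmatrix}\alpha&\beta\end{pmatrix}.
\]
These matrices exist and are bounded in $r$, since $0\le M_r^+G_0\le M_0^+G_0$.

\begin{theorem}\label{main}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] For every $0<K<\infty$ the matrix $\Delta(K)$ is invertible, with $\|\Delta(K)^{-1}\|\le Ce^{CK}$, and
\begin{equation}
\tilde\Phi_K^T(s)=\tilde\pi^T-\gamma\,\Delta(K)^{-1}\Sigma(K,s),\qquad s\in\mathbb C. \label{finite}
\end{equation}
The stationary overflow probabilities are
\begin{equation}
\big(P(V_nW_n+Y_n>K,\,Z_{n+1}=j)\big)_{j\in E}=\gamma\,\Delta(K)^{-1}\tau. \label{over}
\end{equation}
\item[(ii)] Under (S),
\begin{equation}
\tilde\Phi_\infty^T(s)=\tilde\pi^T-\lim_{x\to\infty}\gamma\,\Delta(x)^{-1}\Sigma(x,s). \label{infinite}
\end{equation}
The error at $x$ is $O(e^{-\theta x})$ for every $0<\theta<\theta^*$, uniformly on $Re(s)\ge0$.
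\item[(iii)] Suppose that (R) holds and $V$ is bounded. Then $\Delta$ and $\Sigma$ are the entire series
\begin{equation}
\Delta(x)=\begin{pmatrix}I&0\end{pmatrix}\sum_{r\ge0}\frac{x^r}{r!}\,d_r,\qquad
\Sigma(x,s)=\begin{pmatrix}I&0\end{pmatrix}\sum_{r\ge0}\frac{x^r}{r!}\,\sigma_r(s), \label{series}
\end{equation}
where $d_0=\binom{I}{0}$, $\sigma_0=0$ and, for $r\ge1$,
\begin{equation}
d_r=H_rd_{r-1}+B_rM_r^-\alpha(-T)^{r-1},\qquad \sigma_r=H_r\sigma_{r-1}+(-s)^rB_r. \label{coef}
\end{equation}
If (R) holds and $V$ is unbounded below, the series for $\Sigma$ is unchanged. In that case $\Delta(x)$ is the limit, as $b\to\infty$, of the series in which $M_r^-$ is computed over $[-b,0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\begin{remark}\rm
The absence of roots has a simple explanation. For large $\theta$ the Laplace transform of $J$ is the meromorphic continuation of $\hat G$. So if $k$ has Laplace transform $k^*$, then $\mathcal Jk$ has transform $\int_{(0,1]}\nu(dv)\hat G(\theta/v)k^*(\theta/v)$. Iterating $\mathcal J$ therefore moves the argument towards infinity, away from the zeros of the kernel. The iteration in \cite{dim} moves it towards the origin and can meet those zeros.
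\end{remark}

Let $\Delta_n$ and $\Sigma_n$ be the series \eqref{series} cut off after the term $r=n$. They involve only $M_1^\pm,\ldots,M_n^\pm$. They are computed in $O(n)$ operations on matrices whose size does not depend on $n$.

\begin{corollary}\label{cor}
Assume (S) and (R), let $V$ be bounded, and fix $R<\infty$. There are $\varepsilon>0$ and $q<1$ such that, for all large $n$, the matrix $\Delta_n(\varepsilon n)$ is invertible and
\[
\sup_{Re(s)\ge0,\ |s|\le R}\big\|\tilde\Phi_\infty^T(s)-\tilde\pi^T+\gamma\,\Delta_n(\varepsilon n)^{-1}\Sigma_n(\varepsilon n,s)\big\|\le Cq^n.
\]
\end{corollary}
\begin{proof}
By \eqref{coef} and Theorem~\ref{main}(i), there is $L\ge1$ with $\|d_r\|,\|\sigma_r(s)\|\le L^{r+1}$ for $|s|\le R$ and $\|\Delta(x)^{-1}\|\le Le^{Lx}$. Take $x=\varepsilon n$ with $eL\varepsilon\le1/2$. Since $r!\ge(r/e)^r$, each discarded tail has norm at most $L(eL\varepsilon)^n$. Also $\|\Sigma(x,s)\|\le Le^{Lx}$. Choose $\varepsilon$ so small that $q_1=eL\varepsilon\,e^{3L\varepsilon}<1$. For large $n$, a Neumann series shows that $\Delta_n(x)$ is invertible and that $\|\Delta_n^{-1}\Sigma_n-\Delta^{-1}\Sigma\|\le Cq_1^n$. The remaining error is $O(e^{-\theta\varepsilon n})$ by Theorem~\ref{main}(ii).
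\end{proof}

\subsection{Special cases}
In Model I the positive multipliers enter only through $M_r^+=(p_1+p_2a^r)I$.

Next let $N'=N$, let $V$ be uniform on $[0,1]$ and independent of the other variables, and assume (R) and $G_0=0$. Put $H_\infty=\mathrm{diag}(-T,U)$ and $F=\binom{-\tau}{u}(\alpha\ \ \beta)$. Then $H_r=H_\infty+F/(r+1)$, and the denominator is a matrix series of Kummer type:
\[
\Delta(x)=\begin{pmatrix}I&0\end{pmatrix}\sum_{r\ge0}\frac{x^r}{r!\,(r+1)!}\big((r+1)H_\infty+F\big)\cdots\big(2H_\infty+F\big)\begin{pmatrix}I\\0\end{pmatrix}.
\]

As a check on the negative part, let $N=1$, $V\equiv-b<0$ and $S\sim\exp(1)$, and put $c=E(e^{-A})$. Then $\mathcal J=0$, $\gamma=c$ and $\chi(x)=-bc\,e^{-bx}$. Formula \eqref{infinite} gives
\[
E(e^{-sW})=1-\frac{(1+b)c}{1+b+bc}\,\frac{s}{1+s},
\]
in agreement with \cite[Example 1]{blmp}.

\section{Steady-state moments}\label{sec:mom}
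In this section we assume (R) and $P(V<1)>0$. We also take $(T,\tau)$ to be controllable, which means that the columns of the matrices $T^j\tau$, $j\ge0$, span $\mathbb R^m$. This is no restriction, since $T$ and $\alpha$ can be restricted to that span. For $r\ge1$ let
\[
\mathcal E^{(r)}(x)=\sum_{n\ge0}\frac{x^n}{n!}H_{r+n-1}\cdots H_r .
\]
Denote its upper blocks, of sizes $m\times m$ and $m\times l$, by $\mathcal E^{(r)}_{11}$ and $\mathcal E^{(r)}_{12}$. Let $\tilde m_n=\big(E(W^n1_{\{Z=j\}})\big)_{j\in E}$ under $\mu_\infty$.

\begin{theorem}\label{mom}
Under these assumptions, $\mathcal E^{(r)}_{11}(x)$ is invertible for all $x>0$, and the limits
\[
X_r=-\lim_{x\to\infty}\mathcal E^{(r)}_{11}(x)^{-1}\mathcal E^{(r)}_{12}(x),\qquad
\hat\gamma=\lim_{x\to\infty}\gamma\,\Delta(x)^{-1}\mathcal E^{(1)}_{11}(x)
\]
exist. If $V\ge0$, then $\hat\gamma=\gamma$. Put
\[
\Xi_r=(\tau+X_{r+1}u)Q_r,\qquad \Gamma_r=-T-\Xi_rM_r^+\alpha .
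\]
Then every $\Gamma_r$ is invertible,
\begin{equation}
X_r=\Gamma_r^{-1}\big(X_{r+1}U+\Xi_rM_r^+\beta\big),\qquad r\ge1, \label{ric}
\end{equation}
and
\begin{equation}
\tilde m_n=n!\,\hat\gamma\,\Gamma_1^{-1}\Gamma_2^{-1}\cdots\Gamma_n^{-1}\,\Xi_n,\qquad n\ge1. \label{prod}
\end{equation}
\end{theorem}
\begin{proof}
We use the identities \eqref{bal}, \eqref{general} and \eqref{ode} of Appendix~\ref{appA}.

\textbf{Step 1: Weighted operators.}
By \eqref{pf}, $\spr(M_1^+\bar G)<1$. Fix $0<\epsilon<\theta^*$ so small that $T+\epsilon I$ is stable and $\spr(M_1^+\hat G(\epsilon))<1$. Let $\mathcal B$ be the Banach space of continuous $k$ on $[0,\infty)$ with $\sup e^{-\epsilon x}|k(x)|<\infty$. For $K\le\infty$ and $r\ge1$ put
\begin{gather*}
\mathcal D_{r,K}k(x)=\int_{(0,1]}v^r\nu(dv)\int G(dy)\,(k1_{[0,K]})(vx+y),\\
\mathcal C_Kk=\int_0^Ke^{Ty}\tau k(y)\,dy,\qquad \omega_r(x)=\int_{(0,1]}v^r\nu(dv)\,\beta e^{Uvx}.
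\end{gather*}
If $|k(x)|\le e^{\epsilon x}w$ for a vector $w$, then $|\mathcal D_{r,K}k(x)|\le e^{\epsilon x}M_1^+\hat G(\epsilon)w$. So the Neumann series of $\mathcal D_{r,K}$ converges, with a bound that is uniform in $K$. Write $\mathcal D_r=\mathcal D_{r,\infty}$, and define $\mathcal L_r=\mathcal C_\infty(I-\mathcal D_r)^{-1}$ on $\mathcal B$.

\textbf{Step 2: The limits $X_r$.}
Consider the solution of \eqref{ode} with $p=r$ and $\phi=0$, for which $\binom{a}{b}=\mathcal E^{(r)}\binom{a_0}{b_0}$. If $a(K)=0$, then $a(x)=\int_x^Ke^{T(y-x)}\tau k(y)dy$. Hence
\begin{equation}
a_0=\mathcal C_Kk,\qquad k=\mathcal D_{r,K}k+\omega_rb_0\quad\text{on }[0,K]. \label{shoot}
\end{equation}
For $b_0=0$ this forces $k=0$ and $a_0=0$, so $\mathcal E^{(r)}_{11}(K)$ is invertible. For $b_0=I$ it gives
\[
-\mathcal E^{(r)}_{11}(K)^{-1}\mathcal E^{(r)}_{12}(K)=\mathcal C_K(I-\mathcal D_{r,K})^{-1}\omega_r .
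\]
Dominated convergence in the Neumann series shows that $X_r$ exists and equals $\mathcal L_r\omega_r$.

\textbf{Step 3: Differentiation raises the index.}
If $k,k'\in\mathcal B$, then (R) gives
\[
(\mathcal D_rk)'=\mathcal D_{r+1}k'+\omega_{r+1}u\,k(0).
\]
Thus $\mathcal D_r$ acts on pairs $(k,k')$ as a triangular operator with diagonal entries $\mathcal D_r$ and $\mathcal D_{r+1}$. Its Neumann series therefore converges on such pairs too.

Let $f,f'\in\mathcal B$ and $k=(I-\mathcal D_r)^{-1}f$. Then $k'\in\mathcal B$, and
\[
k(0)=Q_r\big(f(0)+M_r^+\alpha\mathcal L_rf\big),\qquad (I-\mathcal D_{r+1})k'=f'+\omega_{r+1}u\,k(0).
\]
The second relation gives $\mathcal C_\infty k'=\mathcal L_{r+1}f'+X_{r+1}u\,k(0)$. Integration by parts gives $\mathcal C_\infty k'=-\tau k(0)-T\mathcal L_rf$. Equating the two expressions and substituting for $k(0)$, we obtain
\begin{equation}
\Gamma_r\mathcal L_rf=\mathcal L_{r+1}f'+\Xi_rf(0). \label{shift}
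\end{equation}
By controllability $\mathcal C_\infty$, and hence $\mathcal L_{r+1}$, maps $\mathcal B$ onto $\mathbb R^m$. Every element of $\mathcal B$ is the derivative of some $f\in\mathcal B$ with $f(0)=0$. So \eqref{shift} shows that $\Gamma_r$ is onto, hence invertible.

The choice $f=\omega_r$ gives \eqref{ric}, since $\omega_r'=\omega_{r+1}U$ and $\omega_r(0)=M_r^+\beta$. Applying \eqref{shift} $n$ times gives
\begin{equation}
\mathcal L_1(nx^{n-1}I)=n!\,\Gamma_1^{-1}\cdots\Gamma_n^{-1}\Xi_n. \label{poly}
\end{equation}

\textbf{Step 4: The negative multipliers.}
The function $f^-(x)=\int_0^x\chi^-$ is bounded. By \eqref{DS} and \eqref{asol}, $\mathcal S\chi^-=\mathcal E^{(1)}_{11}-\Delta$. Hence \eqref{general} gives
\[
\gamma+\mu_K(f^-)=\gamma\,\Delta(K)^{-1}\mathcal E^{(1)}_{11}(K).
\]
By Lemma~\ref{stab}, $\hat\gamma$ exists and equals $\gamma+\mu_\infty(f^-)$. If $V\ge0$, then $f^-=0$.

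For $K=\infty$ the operator $\mathcal D$ of Appendix~\ref{appA} equals $\mathcal D_1+\chi^-\mathcal C_\infty$. The derivation of \eqref{bal} remains valid for $k\in\mathcal B$, because $\hat G(\epsilon)$ and $E(e^{\epsilon W})$ are finite. For $\phi\in\mathcal B$ and $k=(I-\mathcal D_1)^{-1}\phi$ we have $k-\mathcal Dk=\phi-\chi^-\mathcal L_1\phi$. So \eqref{bal} becomes $\mu_\infty(\int_0^\cdot\phi)=\hat\gamma\,\mathcal L_1\phi$, and \eqref{prod} follows from \eqref{poly}.
\end{proof}

\section{Example: exponential service and interarrival times}\label{sec:ex}
Let $N=N'=1$ and $Y=S-A$, where $S\sim\exp(1)$, $A\sim\exp(\rho)$ and $V$ are independent. Assume that $0\le V\le1$ and $P(V<1)>0$, and put $v_r=E(V^r)$. (For $V\equiv1$, formula \eqref{cf} is the classical $P(W>0)=\rho$.) Let $(y_n)$ and $(z_n)$ be the solutions of
\begin{equation}
g_{n+2}=(1-\rho)g_{n+1}+\rho(1-v_{n+1})g_n \label{three}
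\end{equation}
with $(y_0,y_1)=(0,1)$ and $(z_0,z_1)=(1,1)$.

\begin{proposition}
For all $\rho>0$ and $K<\infty$,
\begin{equation}
P(W>0)=\rho\,\frac{\sum_{n\ge0}(y_{n+1}+\rho y_n)K^n/n!}{\sum_{n\ge0}(z_{n+1}+\rho z_n)K^n/n!}, \label{mm}
\end{equation}
and the limit as $K\to\infty$ is the value for $K=\infty$. If $\rho<1$, that value is the convergent continued fraction \eqref{cf}.
\end{proposition}
\begin{proof}
Put $\kappa=\rho/(1+\rho)$. We have $T=-1$, $U=-\rho$, $\tau=u=1$, $G_0=0$ and $\alpha=\beta=\gamma=\kappa$. By lack of memory, $P(W=0)=(1-\kappa)E(e^{-\rho VW})$. Equivalently,
\[
P(W>0)=\kappa+\mu_K\Big(\int_0^\cdot\omega_1\Big).
\]
Take the solution of \eqref{ode} with $p=1$, $\phi=0$, $b_0=1$ and $a(K)=0$. Then \eqref{shoot} and \eqref{bal} give $P(W>0)=\kappa(1+a_0)$.

For $g=a+b$, the system \eqref{ode} gives $(1+\rho)a=g'+\rho g$, $(1+\rho)b=g-g'$ and
\[
g''(x)=(1-\rho)g'(x)+\rho g(x)-\rho E\big(Vg(Vx)\big).
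\]
So the derivatives $g_n=g^{(n)}(0)$ satisfy \eqref{three}. The sequence $(z_n)$ corresponds to $(a_0,b_0)=(1,0)$, so the denominator in \eqref{mm} is $(1+\rho)\Delta(K)\neq0$. The condition $b_0=1$ means $g_n=g_0z_n-(1+\rho)y_n$. Solving $a(K)=0$ for $g_0=1+a_0$ gives \eqref{mm}. Lemma~\ref{stab} justifies the limit.

Now let $K=\infty$ and $w_r=\kappa(1+X_r)$, so that $w_1=P(W>0)$. Formulas \eqref{ric} and \eqref{prod} become
\[
w_r=\rho\,\frac{1-w_{r+1}}{1-v_rw_{r+1}},\qquad E(W^n)=\frac{n!\,w_{n+1}}{\prod_{r=1}^n(1-v_rw_{r+1})}.
\]
The number $w_r$ is the delay probability for the multiplier whose law is $v^{r-1}P(V\in dv)$ on $(0,1]$, with the remaining mass at zero. If $\rho<1$, pathwise comparison with $V\equiv1$ gives $0<w_r\le\rho$. Hence $t_r=\rho/w_r-1$ is nonnegative, and
\[
t_r=\frac{\rho(1-v_r)}{1-\rho+t_{r+1}}.
\]
The numerators lie in $[\rho(1-v_1),\rho]$. So two of these maps in succession send $[0,\infty)$ into a fixed compact subinterval of $(0,\infty)$. On that interval each map contracts the distance $|\log t-\log t'|$ by the factor $\max t/(1-\rho+t)<1$. The continued fraction for $t_1$ therefore converges to $t_1$, which proves \eqref{cf}.
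\end{proof}

For uniform $V$ an independent formula is available. Specialised to exponential service, \cite[Theorem 10]{blmp} reads
\[
\frac1{P(W=0)}=\int_0^1\Big(\frac{1+\rho w}{1-w}\Big)^{\rho/(1+\rho)}dw.
\]
At $\rho=1/2$, both this integral and \eqref{cf} with $1-EV^r=r/(r+1)$ give $P(W>0)=0.3882$ to four decimals.

\section{Concluding remarks and suggestions for future research}\label{sec:conc}
For multipliers not exceeding one and increments with rational positive part, one pair of matrix functions solves \eqref{rec} for all finite capacities. Its limit solves the stable infinite-capacity model. With two-sided rational increments and bounded multipliers, the pair is generated directly by the moments of the multiplier.

Three questions are left open here. a) If $V$ can exceed one, the operator $\mathcal J$ is no longer of Volterra type, and the finite-capacity problem needs another method. b) The product \eqref{prod} may lead to exact tail asymptotics when the law of $V$ accumulates at one. c) Corollary~\ref{cor} counts operations in exact arithmetic. A numerically stable implementation, perhaps based on \eqref{ric}, remains to be developed.

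\appendix
\section{Proof of Theorem \ref{main}}\label{appA}
Fix $K<\infty$ and write $\mathcal P=\mathcal P_K$. Extend $k\in L^1[0,K]$ by zero to the real line, and put
\[
\mathcal Dk(x)=\int v\,\nu(dv)\int G(dy)\,k(vx+y),\qquad \mathcal Ck=\int_0^Ke^{Ty}\tau k(y)\,dy .
\]
For all $v$ and $y$ we have $\int_0^K|v|\,|k(vx+y)|dx\le\int|k|$. So $\mathcal D$ is bounded on $L^1[0,K]$, and Fubini's theorem applies below without any moment condition on $V$.

\medskip\noindent\textbf{Step 1: Differentiating the transition operator.}
Let $h(x)=\int_0^xk$. For every real $z$ we have $h(\min\{K,[z]^+\})=\int_{-\infty}^zk$. Therefore
\[
\mathcal Ph(x)-\mathcal Ph(0)=\int\nu(dv)\int G(dy)\int_y^{vx+y}k=\int_0^x\mathcal Dk ,
\]
where the inner integral is oriented. By (A2),
\[
\mathcal Ph(0)=\bar\nu\int_0^KG((w,\infty))k(w)\,dw=\bar\nu\alpha(-T)^{-1}\mathcal Ck .
\]
Hence
\begin{equation}
(h-\mathcal Ph)(x)=\int_0^x(k-\mathcal Dk)-\bar\nu\alpha(-T)^{-1}\mathcal Ck. \label{poisson}
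\end{equation}
The left-hand side has zero integral under $\mu_K$, whose $Z$-marginal is $\tilde\pi$. Thus
\begin{equation}
\mu_K\Big(\int_0^\cdot(k-\mathcal Dk)\Big)=\gamma\,\mathcal Ck. \label{bal}
\end{equation}

\medskip\noindent\textbf{Step 2: An a priori estimate.}
Put $f(x)=\int_0^x(k-\mathcal Dk)$ and $d=\bar\nu\alpha(-T)^{-1}\mathcal Ck$. By \eqref{bal}, $\tilde\pi^Td=\mu_K(f)$. Since $P$ is irreducible, there is a vector $\eta$ with $(I-P)\eta=d-\mathbf 1\mu_K(f)$. Then \eqref{poisson} gives
\[
(I-\mathcal P)(h+\eta)=f-\mathbf 1\mu_K(f).
\]
Apply \eqref{osc} to $h+\eta$ at the points $(x,i)$ and $(0,i)$. As $h(0)=0$, we get $\sup|h|\le Ce^{CK}\sup|f|$. Moreover, $\mathcal Ck=e^{TK}\tau h(K)-\int_0^KTe^{Ty}\tau h(y)dy$, and $T$ is stable. Consequently
\begin{equation}
\|\mathcal Ck\|\le Ce^{CK}\sup_{x\le K}\Big\|\int_0^x(k-\mathcal Dk)\Big\|. \label{apriori}
\end{equation}

\medskip\noindent\textbf{Step 3: Splitting the operator.}
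For $0\le z\le K$,
\begin{align*}
\int G(dy)k(z+y)&=\int_{[0,z]}G(-dy)k(z-y)+\int_z^K\alpha e^{T(w-z)}\tau k(w)\,dw\\
&=(J*k)(z)+\alpha e^{-Tz}\mathcal Ck .
\end{align*}
For $z<0$ the same integral equals $\alpha e^{-Tz}\mathcal Ck$. By (A1), $z=vx$ never exceeds $K$. Hence
\begin{equation}
\mathcal Dk=\mathcal Jk+\chi\,\mathcal Ck. \label{split}
\end{equation}
Given $\phi\in L^1[0,K]$ and $c\in\mathbb C^m$, let $k=\mathcal R(\phi+\chi c)$. By the definitions of $\mathcal S$ and $\Delta$,
\[
e^{-TK}(c-\mathcal Ck)=\Delta(K)c-\mathcal S\phi(K).
\]
Together with \eqref{split}, this shows that
\begin{equation}
\Delta(K)c=\mathcal S\phi(K)\quad\Longrightarrow\quad \mathcal Ck=c\ \text{ and }\ k-\mathcal Dk=\phi. \label{impl}
\end{equation}

\medskip\noindent\textbf{Step 4: Proof of (i) and (ii).}
Suppose that $\Delta(K)c=0$. Then \eqref{impl} with $\phi=0$ and \eqref{apriori} give $c=0$. Thus $\Delta(K)$ is invertible. Now \eqref{impl} and \eqref{bal} yield
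\begin{equation}
\mu_K\Big(\int_0^\cdot\phi\Big)=\gamma\,\Delta(K)^{-1}\mathcal S\phi(K),\qquad \phi\in L^1[0,K]. \label{general}
\end{equation}
The choice $\phi(x)=-se^{-sx}I$ gives \eqref{finite}.

Next take $\phi=\chi$, for which $c=\Delta(K)^{-1}e^{-TK}-I$. Since $\int_0^K\|\chi\|\le Ce^{CK}$, the estimate \eqref{apriori} gives $\|c\|\le Ce^{CK}$. The bound on $\Delta(K)^{-1}=(I+c)e^{TK}$ follows.

The matrix of overflow probabilities from level $x\le K$ is
\[
f(x)=\int\nu(dv)\,\alpha e^{T(K-vx)}(-T)^{-1}\tau=\Big(\bar\nu\alpha(-T)^{-1}+\int_0^x\chi\Big)e^{TK}\tau .
\]
By \eqref{general}, $\mu_K(f)=\gamma(I+c)e^{TK}\tau$, which is \eqref{over}. Part (ii) follows from \eqref{finite} and Lemma~\ref{stab}(ii), since $|e^{-sx}|\le1$ for $Re(s)\ge0$.

\medskip\noindent\textbf{Step 5: Proof of (iii).}
Assume (R) and fix an integer $p\ge1$. Let $\phi(x)=\sum_n\phi_nx^n/n!$ have coefficients of at most geometric growth, and let $\xi_0=\binom{a_0}{b_0}$ be arbitrary. Define
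\[
k_n=Q_{p+n}\big(\phi_n+M_{p+n}^+(\alpha\ \ \beta)\xi_n\big),\qquad \xi_{n+1}=H_{p+n}\xi_n+B_{p+n}\phi_n .
\]
These sequences grow at most geometrically. So $k(x)=\sum k_nx^n/n!$ and $\binom{a(x)}{b(x)}=\sum\xi_nx^n/n!$ are entire. The definitions are equivalent to
\[
\xi_{n+1}=\begin{pmatrix}-T&0\\0&U\end{pmatrix}\xi_n+\begin{pmatrix}-\tau\\u\end{pmatrix}k_n,\qquad
k_n=\phi_n+M_{p+n}^+\big(G_0k_n+(\alpha\ \ \beta)\xi_n\big).
\]
Multiplying by $x^n/n!$ and summing, we obtain
\begin{equation}
\begin{gathered}
a'=-Ta-\tau k,\qquad b'=Ub+uk,\\
k(x)=\phi(x)+\int_{(0,1]}v^p\nu(dv)\,(G_0k+\alpha a+\beta b)(vx).
\end{gathered}\label{ode}
\end{equation}
Variation of constants in the first two equations gives
\[
(G_0k+\alpha a+\beta b)(z)=(J*k)(z)+\alpha e^{-Tz}a_0+\beta e^{Uz}b_0 .
\]
For $p=1$ and $b_0=0$, the last equation of \eqref{ode} is therefore $k=\mathcal Jk+\phi+\chi^+a_0$. By Lemma~\ref{volt}, $k=\mathcal R(\phi+\chi^+a_0)$, and so
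\begin{equation}
a(x)=e^{-Tx}a_0-\mathcal S(\phi+\chi^+a_0)(x). \label{asol}
\end{equation}

With $a_0=0$ and $\phi_n=(-s)^{n+1}I$ we get $a=\Sigma(\cdot,s)$. If $V$ is bounded, we may take $a_0=I$ and $\phi=\chi^-$, whose coefficients are $\phi_n=M_{n+1}^-\alpha(-T)^n$. Then $a=\Delta$. This proves \eqref{series} and \eqref{coef}.

In the unbounded case, the contribution to $\chi^-$ of the multipliers in a bounded interval converges to $\chi^-$ in $L^1(0,\infty)$ as the interval increases to $(-\infty,0)$. By Lemma~\ref{volt}, $\phi\mapsto\mathcal S\phi(x)$ is continuous on $L^1[0,x]$. This gives the last assertion. \ \rule{0.5em}{0.5em}

\section{Proof of Lemma \ref{stab}}\label{appB}
By (A2) there are $i_0,\iota,j_0$ such that $\bar\nu_{i_0,\iota}>0$ and $g(y)=(\alpha e^{Ty}\tau)_{\iota,j_0}$ is not identically zero. Since $g$ is analytic and nonnegative on $(0,\infty)$, it is positive almost everywhere there. Its translates span a finite-dimensional space. On that space $\int_0^1|\cdot|$ is a norm, and the translations form a continuous one-parameter group. Hence $\int_x^{x+1}g\ge C^{-1}e^{-Cx}$ for $x\ge0$.

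\medskip\noindent\textbf{Step 1: Finite capacity.}
Choose $b\ge0$ with $\nu_{i_0,\iota}([-b,1])>0$. From any state $(x,i_0)$ the chain jumps to $(K,j_0)$ with probability at least
\[
\nu_{i_0,\iota}([-b,1])\int_{(1+b)K}^\infty g\ \ge\ C^{-1}e^{-CK}.
\]
From any state, the background chain visits $i_0$ within $N-1$ steps with probability bounded away from zero. So the time $\varsigma\ge1$ of the first visit to $(K,j_0)$ has mean at most $Ce^{CK}$, uniformly in the initial state. Regeneration at $(K,j_0)$ gives a unique stationary law. Optional stopping gives
\[
h_i(x)-h_{j_0}(K)=E_{x,i}\sum_{n<\varsigma}(h-\mathcal P_Kh)_{Z_n}(W_n),
\]
and \eqref{osc} follows.

\medskip\noindent\textbf{Step 2: A drift inequality.}
Put $F_\theta=\nu(\{1\})\hat G(\theta)$. The function $\spr(F_\theta)$ is convex where $\hat G$ is finite \cite{kingman}, and it is at most one at $\theta=0$. So every $\theta\in(0,\theta^*)$ is admissible in (S). For such $\theta$ let
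\[
\eta=(I-F_\theta)^{-1}\mathbf 1\ge\mathbf 1,\qquad L_\theta(x)=e^{\theta x}\eta .
\]
Then
\[
\mathcal P_KL_\theta(x)\le\mathcal P_\infty L_\theta(x)\le P\eta+e^{\theta x}\int e^{-\theta(1-v)x}\nu(dv)\,\hat G(\theta)\eta .
\]
As $x\to\infty$, the coefficient of $e^{\theta x}$ decreases to $F_\theta\eta=\eta-\mathbf 1$. Hence there are $\delta\in(0,1)$ and $x_0,b_0<\infty$ with
\begin{equation}
\mathcal P_KL_\theta\le\mathcal P_\infty L_\theta\le(1-\delta)L_\theta+b_01_{[0,x_0]} . \label{drift}
\end{equation}
Integrating against $\mu_K$ gives $\mu_K(L_\theta)\le b_0/\delta$, and then $\mu_K(\mathcal P_\infty L_\theta)\le b_0/\delta$, for all finite $K$.

\medskip\noindent\textbf{Step 3: Infinite capacity.}
By \eqref{drift}, the chain reaches $[0,x_0]\times E$ from every state. Since $W_{n+1}\le W_n+[Y_n]^+$, there is $x_1$ such that it then reaches $[0,x_1]\times\{i_0\}$ with positive probability. One more step charges every subset of $(x_1,\infty)\times\{j_0\}$ of positive Lebesgue measure. Thus the chain is irreducible with respect to a measure whose support has nonempty interior. It is also Feller, so compact sets are petite \cite[Proposition 6.2.8]{mt}.

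We use the following standard result \cite[Theorem 2.3]{glynn}. Suppose an irreducible chain satisfies $\mathcal PL\le(1-\delta)L+b_01_D$, with $L\ge1$ finite and $D$ petite. Then it has a unique stationary law $\mu$, and $\mu(L)<\infty$. Moreover, for each $|f|\le1$ the equation $\hat f-\mathcal P\hat f=f-\mu(f)$ has a solution with $|\hat f|\le CL$, where $C$ does not depend on $f$.

This gives $\mu_\infty$ and its exponential moments. Now let $0<\epsilon<\theta<\theta^*$, and take $\hat f$ corresponding to $L=L_\epsilon$. If $(\xi,Z')$ has law $\mu_K\mathcal P_\infty$, then
\[
|\mu_K(f)-\mu_\infty(f)|=\big|\mu_K(\mathcal P_K\hat f-\mathcal P_\infty\hat f)\big|\le CE\big(e^{\epsilon\xi}1_{\{\xi>K\}}\big)\le Ce^{-(\theta-\epsilon)K},
\]
where the last inequality uses Step 2. As $\epsilon$ and $\theta$ are arbitrary, the stated bound follows.

\medskip\noindent\textbf{Step 4: Sharpness.}
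Suppose that $E(e^{\theta W})<\infty$ under $\mu_\infty$, and let $w=\mu_\infty(e^{\theta\,\cdot}I)$. This row vector is strictly positive. Stationarity gives
\[
w\ \ge\ \mu_\infty\Big(\int e^{\theta v\,\cdot}\,\nu(dv)\Big)\hat G(\theta)\ \ge\ wF_\theta .
\]
Since $\bar\nu$ has no zero column, $\hat G(\theta)$ is finite. Also $\spr(F_\theta)\le1$. By convexity every point of $(0,\theta)$ is admissible in (S), so $\theta\le\theta^*$. Finally, $\|\mu_K-\mu_\infty\|_{TV}\ge P(W>K)$. A bound with exponent above $\theta^*$ would therefore give a finite exponential moment of order above $\theta^*$, which is impossible. \ \rule{0.5em}{0.5em}

\end{document}
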